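# THE LIMIT OBJECTIVES OF SMOOTHING IMPLICIT PROGRAMMING FOR PROGRAMS WITH P₀ LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing implicit programming replaces the P₀ linear complementarity constraints of a stochastic program by regularized smooth equations. We ask which function the method minimizes in the limit when no nondegeneracy is assumed. Suppose that the upper-level set is compact and semialgebraic, the objective is polynomial, the smoothed responses are bounded, and the smoothing parameter is a fixed positive integer power of the regularization parameter. We show that the pointwise limits of the implicit objectives are exactly the bounded semialgebraic functions that are piecewise eigenvalues of symmetric matrices of rational functions. The uniform limits are exactly the continuous functions of this kind. Each of them occurs for a problem with one scenario, an affine objective, and a matrix that is both P₀ and R₀. In particular, it is ∃ℝ-hard to decide whether the limiting optimal value is zero, even for a linear objective on a box.

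**Key words.** stochastic mathematical program with equilibrium constraints, implicit programming, smoothing, regularization, P₀-matrix, degeneracy, semialgebraic function, totally real function.

**1. Introduction.** The lower-level wait-and-see model of Lin, Chen and Fukushima (2003) is the program

$$
\begin{array}{ll}\text{minimize} & \sum_{\ell=1}^L p_\ell f(x,y_\ell)\\ \text{subject to} & x\in X,\quad 0\le y_\ell\perp N_\ell x+M_\ell y_\ell+q_\ell\ge0,\quad \ell=1,\dots,L,\end{array}\tag{1}
$$

where the $p_\ell$ are probabilities and the $M_\ell\in\Re^{m\times m}$ are P₀-matrices. Their method, SIP-I, replaces $y_\ell$ by the unique positive solution $y_\ell(x,\epsilon)$ of

$$
y\circ\big(N_\ell x+(M_\ell+\epsilon I)y+q_\ell\big)=\mu^2e,\tag{2}
$$

with $\mu=\epsilon$. It then minimizes over $X$ the implicit objective

$$
\theta_\epsilon(x)=\sum_{\ell=1}^Lp_\ell f(x,y_\ell(x,\epsilon))
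$$

and drives $\epsilon$ to zero. The convergence theorems for SIP-I require nondegenerate submatrices or a linear independence condition. Without these hypotheses the method is still well defined, and it chooses among the lower-level solutions by a rule of its own.

EXAMPLE 1 Let $L=1$, $X=[1,2]$, $q=0$, $f(x,y)=x+2y[3]$, and

$$
N=\begin{pmatrix}-1\\1\\0\end{pmatrix},\qquad M=\begin{pmatrix}1&0&0\\-1&0&0\\0&-1&0\end{pmatrix}.
$$

The lower-level solutions are the points $(x,0,t)$ with $t\ge0$, so (1) is solved by $x=1$, $t=0$. Solving (2) row by row with $\mu=\epsilon$ gives

$$
y[1]=x-\epsilon x+O(\epsilon^2),\qquad y[2]=\epsilon/x+O(\epsilon^2),\qquad y[3]=1/x+O(\epsilon),
$$

uniformly on $X$. Thus $\theta_\epsilon(x)\to x+2/x$, and the minimizers of $\theta_\epsilon$ tend to $\sqrt2$.

All data in this example are linear, but the limit objective is not piecewise affine. This raises the question that we answer here: *which functions are limits of $\theta_\epsilon$?*

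We call a semialgebraic function *totally real* if it is piecewise an eigenvalue of a symmetric matrix of rational functions (Definition 2). Let $X$ be compact and semialgebraic, let $f$ be a polynomial, and let $\mu=\epsilon^k$ for a fixed integer $k\ge1$. We prove the following.

- If the responses $y_\ell(x,\epsilon)$ are bounded, then $\theta_\epsilon$ converges pointwise to a bounded totally real function (Theorem 1).
- Every bounded totally real function is such a limit, for a suitable dimension $m$ (Theorem 3). One scenario, an affine objective and a matrix that is both P₀ and R₀ suffice.
- If the function is also continuous, the convergence can be made uniform (Theorem 4), so that the global minimizers of $\theta_\epsilon$ approach its global minimizers.

Thus SIP-I, applied to linear data, can end up minimizing any polynomial, or the largest eigenvalue of any symmetric polynomial matrix. On the other hand, its limit objective is never $\sqrt x$ on an interval. For P\*(κ)-matrices, or for $k>m$, bounded responses have piecewise affine limits (Theorem 2).

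Earlier work on P₀ trajectories treats one complementarity problem at a time. Boundedness and convergence were studied by Facchinei and Kanzow (1999), Sznajder and Gowda (1999), Gowda and Tawhid (1999), and Zhao and Li (2001). For P-matrices the response tends to the unique lower-level solution (Chen and Fukushima 2004). We know of no description of the limit as a function of the upper-level variable for general P₀-matrices.

The closest representation theorem is that of Bolte et al. (2024), who show that every semialgebraic function is the value function of a polynomial bilevel program. There the nonlinearity is supplied by the data. Linear complementarity constraints describe only finite unions of polyhedra (Basu et al. 2021), so in our setting the nonlinearity is created by the algorithm.

Several ingredients of our proofs have known origins. Counting real solutions orthant by orthant is familiar for analytic centers (Varchenko 1995; De Loera et al. 2012). The link between total reality and symmetric matrices goes back to Krakowski (1958), and the tridiagonal form obtained from Sturm sequences is classical (Schmeisser 1993). Multiplying by means of reciprocals is the idea of Hua's identity, also used by Abrahamsen et al. (2022). Salez (2015) uses continued fractions with fixed weights to realize totally real algebraic integers as eigenvalues of trees. Our main task is to produce an eigenvalue that varies with $x$ from a *constant* P₀-matrix, and to join the pieces uniformly.

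*Organization of the paper:* Section 2 shows that limit objectives are totally real and identifies two piecewise affine cases. Section 3 proves the converse theorems and a complexity result. Section 4 concludes.

*Notation used in the paper:* We write $y[i]$ for a coordinate, $M[\alpha]$ for a principal submatrix, $e$ for the vector of ones, $\circ$ for the componentwise product, and $u_+=\max\{u,0\}$. The symbol $O(\cdot)$ refers to $\epsilon\to0$.

**2. The limit of the implicit objective.**

**2.1. Preliminaries.**

DEFINITION 1 (Cottle et al. 1992; Kojima et al. 1991) A square matrix $M$ is a *P₀-matrix* (*P-matrix*) if its principal minors are nonnegative (positive). It is an *R₀-matrix* if $0\le y\perp My\ge0$ implies $y=0$. It is a *P\*(κ)-matrix*, where $\kappa\ge0$, if

$$
d^TMd+4\kappa\sum_i\big(d[i](Md)[i]\big)_+\ge0\quad\text{for all }d.
$$

Adding a positive diagonal matrix to a P₀-matrix gives a P-matrix. A linear complementarity problem with a P-matrix has exactly one solution, so P-matrices are R₀. A block triangular matrix is P₀ (R₀) if its diagonal blocks are.

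We use the following facts from Bochnak et al. (1998, Chapters 2 and 4).

**S1:** Sets defined by first-order formulas in semialgebraic sets are semialgebraic. Every semialgebraic set is a finite union of sets $\{g=0,\ h_1>0,\dots,h_s>0\}$ with polynomial $g,h_l$.

**S2:** A bounded semialgebraic function on $(0,1)$ has a limit at $0$. A positive one exceeds $t^\Lambda$ for some integer $\Lambda$ and all small $t>0$.

**S3** (Positivstellensatz): If a polynomial $G$ is positive on $\{g=0,\ h\ne0\}$, then $s_1G=s_0+h^{2i}$ on this set, for some integer $i\ge0$ and some sums of squares of polynomials $s_0,s_1$.

**2.2. Method.** Throughout, $X\subset\Re^n$ is nonempty, compact and semialgebraic, $k\ge1$ is a fixed integer, and

$$
0<\epsilon\le1,\qquad\mu=\epsilon^k.
$$

SIP-I is the case $k=1$. We drop the index $\ell$ when discussing one scenario.

For a P₀-matrix $M$ and every $x\in\Re^n$, equation (2) has a unique positive solution $y(x,\epsilon)$, which is continuous in $x$ (Lin et al. 2003, Theorem 1). It is semialgebraic in $(x,\epsilon)$. The following assumption corresponds to their Assumption A2.

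**A:** Each $y_\ell(x,\epsilon)$ is bounded on $X\times(0,1]$.

LEMMA 1 *If $M$ is both P₀ and R₀, then $y(x,\epsilon)$ is bounded on $X\times(0,1]$.*

PROOF: Otherwise there is a sequence along which $\|y\|\to\infty$, $y/\|y\|\to\hat y\ne0$ and $\epsilon\to\hat\epsilon\ge0$. Dividing (2) by $\|y\|^2$, and the positive vector $Nx+(M+\epsilon I)y+q$ by $\|y\|$, we obtain $0\le\hat y\perp(M+\hat\epsilon I)\hat y\ge0$. This is impossible because $M+\hat\epsilon I$ is R₀. □

**2.3. Totally real functions.**

DEFINITION 2 A semialgebraic function $\varphi:X\to\Re$ is *totally real* if there are finitely many symmetric matrices $A_j$, whose entries are real rational functions on $\Re^n$, with the following property. For every $x\in X$, some $A_j$ is defined at $x$ and has $\varphi(x)$ as an eigenvalue.

Examples include polynomials, indicator functions of semialgebraic sets, $\sqrt{1+x^2}$, and the ordered eigenvalues of a symmetric polynomial matrix. The class is closed under sums and products, as the matrices $A\otimes I+I\otimes A'$ and $A\otimes A'$ show.

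The function $\sqrt x$ is not totally real on any interval of positive length. Otherwise some rational function $\det(sI-A_j(s^2))$ would have infinitely many zeros and hence vanish identically. A real symmetric matrix $A_j(s^2)$ would then have a nonzero purely imaginary eigenvalue $s$.

A *cell* is a set $C=\{x\in\Re^n\mid g(x)=0,\ h(x)\ne0\}$ with polynomial $g,h$. A function is *regular* on $C$ if it is a quotient of polynomials whose denominator has no zero on $C$. The zero set of a regular function and its complement split $C$ into two cells.

LEMMA 2 *For a semialgebraic function $\varphi:X\to\Re$, the following are equivalent.*

(a) *$\varphi$ is totally real.*

(b) *There are finitely many pairs $(C,\chi)$, where $C$ is a cell and $\chi(x,t)$ is a monic polynomial in $t$ with coefficients regular on $C$, such that $\chi(x,\cdot)$ has only real roots for all $x\in C$. For each $x\in X$, some pair satisfies $x\in C$ and $\chi(x,\varphi(x))=0$.*

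(c) *Statement (b) holds with each $\chi$ equal to a term $\chi_d$ of a recurrence*

$$
\chi_0=1,\qquad\chi_1=t-a_1,\qquad\chi_{j+1}=(t-a_{j+1})\chi_j-\beta_j\chi_{j-1}.\tag{3}
$$

*Here $a_j$ and $\beta_j$ are regular on $C$, and on $C$ each $\beta_j$ is positive and is a sum of squares of regular functions.*

PROOF: For (a)⇒(b), take the characteristic polynomial of $A_j$ on the cell where its denominators do not vanish.

Assume (b). Apply Euclid's algorithm to $\chi$ and $\partial\chi/\partial t$, splitting the cell whenever a coefficient must be tested for zero. On each of the finitely many resulting cells, the squarefree part of $\chi$ has a fixed degree $d$ and regular coefficients. Call it $\chi_d$, and let $\chi_{d-1}=d^{-1}\partial\chi_d/\partial t$. The roots of these two polynomials are real and interlace strictly.

Suppose that $j\ge1$ and that the monic polynomials $\chi_{j+1},\chi_j$ have strictly interlacing real roots. The values of $\chi_{j+1}$ at the roots of $\chi_j$ alternate in sign, and the value at the largest root is negative. Hence the remainder of $\chi_{j+1}$ modulo $\chi_j$ is $-\beta_j\chi_{j-1}$, where $\beta_j>0$ and $\chi_{j-1}$ is monic of degree $j-1$, with roots strictly interlacing those of $\chi_j$. By induction we obtain (3) with regular coefficients.

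Now write $\beta_j=G/H^2$, with polynomials $G,H$ and with $H$ nowhere zero on $C$. By S3, $s_1>0$ on $C$ and

$$
\beta_j=s_1(s_0+h^{2i})/(s_1H)^2\quad\text{on }C.
$$

This proves (c).

Assume (c). Let $J$ be the tridiagonal matrix with diagonal $a_j$, superdiagonal $\beta_j$ and subdiagonal $1$. Its characteristic polynomial is $\chi_d$. With $D=\operatorname{diag}(1,\beta_1,\beta_1\beta_2,\dots)$, the matrix $JD^{-1}$ is symmetric. Since the diagonal entries of $D$ are sums of squares, $D=Q^TQ$ on $C$ for a rectangular matrix $Q$ with regular entries. The matrix $A=QJD^{-1}Q^T$ is symmetric and satisfies $AQ=QJ$ on $C$. As $Q(x)$ is injective, every eigenvalue of $J(x)$ is an eigenvalue of $A(x)$. This proves (a). □

**2.4. Limiting behavior of the responses.**

THEOREM 1 *Suppose that all $M_\ell$ are P₀-matrices, $f$ is a polynomial, and Assumption A holds. Then every coordinate of $y_\ell(\cdot,\epsilon)$, and also $\theta_\epsilon$, converges pointwise on $X$ to a bounded totally real function as $\epsilon\to0$.*

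PROOF: The limits exist by S2, are semialgebraic by S1, and are bounded. Since totally real functions form a ring containing the polynomials, it suffices to treat $\varphi(x)=\lim_{\epsilon\to0}y(x,\epsilon)[1]$ for one scenario.

Fix any $x\in\Re^n$ and $\epsilon>0$. For a diagonal matrix $\Sigma$ with diagonal entries $\pm1$, the substitution $y=\Sigma y'$ turns (2) into the same equation with data $(\Sigma N,\Sigma M\Sigma,\Sigma q)$. The matrix $\Sigma M\Sigma$ is P₀, so (2) has a solution in each of the $2^m$ open orthants.

The equation $y\circ(M+\epsilon I)y=0$ has no nonzero complex solution, because all principal submatrices of $M+\epsilon I$ are nonsingular. Thus the $m$ quadrics (2) have no common zero at infinity. By Bézout's theorem, the $2^m$ real solutions are all the complex solutions, and they are simple.

Let $R(x,\epsilon,t)$ be the resultant of the homogenizations of these quadrics and of $t-y[1]$. It is a real polynomial in $(x,\epsilon,t)$. By Poisson's formula (Cox et al. 2005, Chapter 3, Theorem 3.4), for $\epsilon>0$ it is a nonzero multiple of $\prod(t-y[1])$, where the product is over the solutions of (2). Hence $R(x,\epsilon,\cdot)$ is nonzero, has only real roots, and vanishes at $y(x,\epsilon)[1]$.

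Write $R=\sum_j\epsilon^jR_j(x,t)$. Given $x$, let $j$ be the least index for which $R_j(x,\cdot)$ is not the zero polynomial. Then $\epsilon^{-j}R(x,\epsilon,\cdot)\to R_j(x,\cdot)$. By Hurwitz's theorem, $R_j(x,\cdot)$ has only real roots. If $x\in X$, passing to the limit also gives $R_j(x,\varphi(x))=0$.

The sets on which $j$ and the degree of $R_j(x,\cdot)$ are fixed form a finite partition of $\Re^n$ into cells. Dividing $R_j$ by its leading coefficient on each cell gives Lemma 2(b). □

In the next two cases the limit is much simpler.

THEOREM 2 *Let $M$ be a P₀-matrix and let Assumption A hold. Suppose that $M$ is P\*(κ) for some $\kappa$, or that $k>m$. Then there are $2^m$ affine maps such that, at every $x\in X$, the limit of $y(x,\epsilon)$ is the value of one of them.*

PROOF: Let $y^0$ solve the linear complementarity problem with matrix $M+\epsilon I$ and vector $Nx+q$. Let $w$ and $w^0$ be the slack vectors of $y=y(x,\epsilon)$ and $y^0$. We first show that $d=y-y^0\to0$.

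Since $d[i](w-w^0)[i]\le\mu^2$, we have $d[i](Md)[i]\le\mu^2-\epsilon d[i]^2$. If $M$ is P\*(κ), it follows that

$$
\|d\|^2\le(1+4\kappa)m\mu^2/\epsilon\to0.
$$

Suppose instead that $k>m$. The vector $s=\min\{y,w\}$ satisfies $0<s\le\mu e$. Moreover, $y-s$ solves the problem that defines $y^0$, with its vector changed by $(M+\epsilon I-I)s=O(\mu)$. The solution map of this problem is continuous and piecewise linear, with linear parts given by the matrices $-(M[\alpha]+\epsilon I)^{-1}$. These are $O(\epsilon^{-m})$, because $\det(M[\alpha]+\epsilon I)\ge\epsilon^{|\alpha|}$. Hence $d=O(\epsilon^{k-m})\to0$.

For fixed $x$, the support $\alpha$ of $y^0$ is constant along some sequence $\epsilon\to0$. Along it, the nonzero part of $y^0$ is $-(M[\alpha]+\epsilon I)^{-1}$ times the $\alpha$-part of $Nx+q$. This is a rational function of $\epsilon$ with a finite limit. The limit is therefore its constant Laurent coefficient, which is an affine function of $x$ determined by $\alpha$. □

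**3. Realization of totally real functions.** We now build problems with a prescribed limit objective. A number $a$ will be stored as $\mu a$, because on that scale (2) can compute reciprocals. The regularization term will carry numbers to that scale and back.

**3.1. Signals.** A *signal* is a function $u(x,\epsilon)$ of the following form: an affine function, with constant coefficients, of $x$ and of the solution $y(x,\epsilon)$ of (2), for some data whose matrix is both P₀ and R₀. Taking direct sums shows that signals form a vector space. By Lemma 1 they are bounded on $X\times(0,1]$, and they are semialgebraic.

For $\delta>0$, let

$$
\gamma_\delta(u)=\frac{u+\sqrt{u^2+4\delta\mu^2}}{2\delta}
$$

be the positive root of $z(\delta z-u)=\mu^2$. Then

$$
\gamma_\delta(u)-\gamma_\delta(-u)=\frac u\delta,\qquad0<\gamma_\delta'<\frac1\delta,\qquad\frac{u_+}\delta<\gamma_\delta(u)\le\frac{u_+}\delta+\frac\mu{\sqrt\delta}.\tag{4}
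$$

LEMMA 3 (a) *If $u$ is a signal, then so is $\gamma_{1+\epsilon}(u)$.*

(b) *Let $u$ be a vector of signals, let $B$ be a P₀-matrix, and let $K\ge2$. Then the coordinates of the positive solution $(z,r)$ of*

$$
z\circ\big((B+\epsilon I)z+r-u\big)=\mu^2e,\qquad r\circ\big((1+\epsilon)r-z+Ke\big)=\mu^2e\tag{5}
$$

*are signals. Moreover, $z[i]\le K-1$ implies $r[i]\le\mu^2$.*

PROOF: Append the new equations to a system that defines $u$. The old variables are unchanged. The enlarged matrix is block triangular, and its new diagonal block is $(1)$ in case (a) and

$$
\begin{pmatrix}B&I\\-I&I\end{pmatrix}
$$

in case (b). We must check that the latter is P₀ and R₀.

By taking a Schur complement, each of its principal minors equals $\det(B[\alpha]+E)$ for a nonnegative diagonal matrix $E$, and so is nonnegative. In the homogeneous complementarity problem, the second group of conditions forces $r=z$. Then $0\le z\perp(B+I)z\ge0$, so $z=0$.

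The last assertion follows from the second equation in (5). □

By (4), $\gamma_{1+\epsilon}(u)=u_++O(\epsilon)$ uniformly on $X$. Hence *the maximum and the minimum of finitely many signals are signals up to an error $O(\epsilon)$, uniformly on $X$.*

Let $Z_K(u)$ denote the solution $z$ of (5) for $B=(0)$. Define two operations on signals by

$$
\mathcal Du=u-\gamma_{1+\epsilon}(u)+\gamma_{1+\epsilon}(-u)=\frac{\epsilon u}{1+\epsilon},\qquad\mathcal E_Ku=Z_K(u)-Z_K(-u).
$$

LEMMA 4 (a) *If $u\le0$, then $Z_K(u)\le\sqrt\epsilon$. If $u\ge K\epsilon$, then $Z_K(u)>K-1$.*

(b) *Suppose that $0\le j\le k$, $|a|\le K-3$, and $u=\epsilon^j(a+O(\epsilon))$ uniformly on some set. Then $\mathcal E_K^ju=a+O(\epsilon)$ uniformly on that set.*

(c) *There is a signal $v$, independent of $x$, with $v=\sqrt\epsilon+O(\epsilon)$.*

PROOF: We have $Z_K(u)=\gamma_\epsilon(u-r)\le\gamma_\epsilon(u)$. For $u\le0$ this is at most $\mu/\sqrt\epsilon\le\sqrt\epsilon$. Suppose that $u\ge K\epsilon$ and $Z_K(u)\le K-1$. Then $r\le\mu^2\le\epsilon$, so $Z_K(u)>(u-r)/\epsilon\ge K-1$, a contradiction. This proves (a).

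If $|u|\le(K-2)\epsilon$, then (4) gives $Z_K(\pm u)\le K-1$. Hence $r\le\mu^2$ in both systems, and

$$
|Z_K(\pm u)-\gamma_\epsilon(\pm u)|\le\mu^2/\epsilon,\qquad|\mathcal E_Ku-u/\epsilon|\le2\epsilon^{2k-1}.\tag{6}
$$

For $1\le j\le k$ and small $\epsilon$, this turns $u=\epsilon^j(a+O(\epsilon))$ into $\mathcal E_Ku=\epsilon^{j-1}(a+O(\epsilon))$, because $2k-1\ge j$. Induction gives (b). The argument allows $a$ to depend on $\epsilon$.

Finally, (6) gives $Z_4(0)=\epsilon^{k-1}(\sqrt\epsilon+O(\epsilon))$. We may therefore take $v=\mathcal E_4^{k-1}Z_4(0)$. □

**3.2. Local formulas.** For $S\subseteq X$, let $\mathcal A(S)$ be the set of functions $a:S\to\Re$ with the following property. There are an open set $U\supseteq S$ in $\Re^n$, a continuous extension $\tilde a$ of $a$ to $U$, and a signal $u$ such that

$$
u(x,\epsilon)=\mu\big(\tilde a(x)+O(\epsilon)\big)\quad\text{uniformly on compact subsets of }U.
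$$

This is a vector space. It contains every affine function $a$, since $\mathcal D^ka=\mu a/(1+\epsilon)^k$.

LEMMA 5 (a) *Let $B$ be a constant P₀-matrix, and let $c$ be a vector of functions in $\mathcal A(S)$. Suppose that a positive vector function $\eta$ satisfies*

$$
\eta\circ(B\eta+c)=e\quad\text{on }S.\tag{7}
$$

*Then the coordinates of $\eta$ belong to $\mathcal A(S)$.*

(b) *$\mathcal A(S)$ is closed under products. If $a\in\mathcal A(S)$, then $\sqrt{1+a^2}\in\mathcal A(S)$. If also $a$ has no zero on $S$, then $1/a\in\mathcal A(S)$.*

PROOF: (a) Two positive solutions $\eta,\eta'$ of (7) for the same vector $c$ satisfy

$$
\big(B+\operatorname{diag}(\eta\circ\eta')^{-1}\big)(\eta-\eta')=0,
$$

and so they coincide. The Jacobian of (7) at a positive solution is $\operatorname{diag}(\eta)\big(B+\operatorname{diag}(\eta)^{-2}\big)$, which is nonsingular. Hence the set $W$ of vectors $c$ that admit a positive solution is open, and the solution $\eta(c)$ is smooth on $W$.

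Take signals $u=\mu(\tilde c+O(\epsilon))$, and shrink $U$ so that $\tilde c(U)\subseteq W$. Apply Lemma 3(b) with $K=2$ and with $-u$ in place of $u$. In the variables $\zeta=z/\mu$, $\varrho=r/\mu^2$ and $c'=u/\mu$, system (5) reads

$$
\zeta\circ\big((B+\epsilon I)\zeta+c'+\mu\varrho\big)=e,\qquad\varrho\circ\big(2e-\mu\zeta+(1+\epsilon)\mu^2\varrho\big)=e.
$$

These equations are polynomial in $(\zeta,\varrho,c',\epsilon)$. At $\epsilon=0$ and $c'=\tilde c(x)$ they have the solution $(\eta(\tilde c(x)),e/2)$. The Jacobian there, with respect to $(\zeta,\varrho)$, is block diagonal and nonsingular.

The implicit function theorem gives a positive solution with $\zeta=\eta(\tilde c(x))+O(\epsilon)$, uniformly on compact subsets of $U$. Since (5) has only one positive solution, $z=\mu(\eta(\tilde c(x))+O(\epsilon))$.

(b) Part (a) with $B=(0)$ gives the reciprocal of any positive member of $\mathcal A(S)$. With $B=(1)$ and $c=\mp a$ it gives $(\pm a+\sqrt{a^2+4})/2$, and hence $s=\sqrt{a^2+4}$. Now

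$$
a^2=\Big(\frac1s-\frac1{s+1}\Big)^{-1}-s-4,
$$

and only positive functions are inverted here. So squares belong to $\mathcal A(S)$, and products follow by polarization. Finally, $1/a=a\cdot(1/a^2)$ and $\sqrt{1+a^2}=\frac12\sqrt{(2a)^2+4}$. □

The next lemma is the central step. The coefficients $\beta_j$ in (3) depend on $x$, whereas the matrix in (7) must be constant. We move this dependence into the vector $c$ while keeping the matrix P₀.

LEMMA 6 *If $\varphi$ is totally real, then $X$ is a finite union of semialgebraic sets $S$ such that $\varphi|_S\in\mathcal A(S)$.*

PROOF: Use Lemma 2(c). We cover $X$ by finitely many semialgebraic sets $S$, on each of which the following data are fixed:

- a cell $C\supseteq S$ and its recurrence (3);
- the least index $d$ with $\chi_d(x,\varphi(x))=0$;
- the signs $\sigma_j=\pm1$, for $1\le j<d$, of $\rho_j=\chi_j(x,\varphi(x))/\chi_{j-1}(x,\varphi(x))$;
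- the signs ($+$, $-$ or $0$) of the regular functions whose squares add up to the $\beta_j$.

By Lemma 5(b), functions regular on $C$ belong to $\mathcal A(S)$.

We claim that $b_j=\sqrt{\beta_j}$ also belongs to $\mathcal A(S)$. Write $\beta_j=\sum_lr_l^2$. Since $\beta_j>0$, we may reorder the terms and change a sign so that $r_1>0$ on $S$. Starting from $b=r_1$, replace $b$ by $b\sqrt{1+(r_l/b)^2}$ for $l=2,3,\dots$. This yields $b_j$ by operations allowed in Lemma 5(b).

If $d=1$, then $\varphi=a_1$ and we are done. Otherwise put $h=d-1$. With $\rho_d=0$, recurrence (3) gives

$$
\rho_1=\varphi-a_1,\qquad\rho_{j+1}=\varphi-a_{j+1}-b_j^2/\rho_j\quad(1\le j\le h).\tag{8}
$$

For $1\le j\le h$, define the positive functions

$$
\xi[j]=\frac1{|\rho_j|+b_j},\qquad\zeta[j]=b_j+\frac{b_j^2}{|\rho_j|}.
$$

They satisfy

$$
\zeta[j]\Big(\frac1{b_j}-\xi[j]\Big)=1,\qquad\frac{b_j^2}{\rho_j}=\sigma_j\big(\zeta[j]-b_j\big).\tag{9}
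$$

The last equation of (8) therefore becomes

$$
\varphi=a_d+\sigma_h\big(\zeta[h]-b_h\big).\tag{10}
$$

Substituting (9) and (10) into the other equations of (8), and using $|\rho_j|=\sigma_j\rho_j$, we obtain

$$
\xi[j]\big(\sigma_j\sigma_h\zeta[h]-\sigma_j\sigma_{j-1}\zeta[j-1]+c_j\big)=1,\tag{11}
$$

where

$$
c_j=b_j+\sigma_j\big(a_d-a_j-\sigma_hb_h+\sigma_{j-1}b_{j-1}\big)\in\mathcal A(S).
$$

Terms with index $0$ are omitted.

Equations (11) and the first equations of (9) form a system (7) for $\eta=(\xi,\zeta)$. Its vector has coordinates $c_j$ and $1/b_j$, and its matrix is

$$
B=\begin{pmatrix}0&\Sigma T\Sigma\\-I&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_h).
$$

Here $T$ is the $h\times h$ matrix with ones in its last column, $-1$ on its subdiagonal, and zeros elsewhere.

We check that $B$ is P₀. Consider a principal submatrix that uses the indices $\alpha$ of $\xi$ and $\alpha'$ of $\zeta$. If $\alpha\ne\alpha'$, it has a zero row or a zero column. If $\alpha=\alpha'$, its determinant is $\det T[\alpha]$.

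If some $i\in\alpha$ satisfies $i<h$ and $i+1\notin\alpha$, then column $i$ of $T[\alpha]$ is zero. Every other nonempty $\alpha$ has the form $\{j,\dots,h\}$, and expansion along the first row gives $\det T[\alpha]=1$.

Thus Lemma 5(a) applies and gives $\zeta[h]\in\mathcal A(S)$. The conclusion follows from (10). □

**3.3. Pointwise and uniform limits.**

THEOREM 3 *Let $\varphi:X\to\Re$ be bounded and totally real. Then there is a problem (1), with $L=1$, an affine objective, and a matrix that is both P₀ and R₀, such that $\theta_\epsilon\to\varphi$ pointwise on $X$. This problem satisfies Assumption A.*

PROOF: A constant can be absorbed in $f$, so we assume $\varphi\ge0$. It suffices to find a signal $V$ that converges to $\varphi$. Indeed, $\gamma_{1+\epsilon}(V)=V_++O(\epsilon)$ is then a coordinate of an enlarged system, and we take that coordinate as the objective. Assumption A follows from Lemma 1.

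By Lemma 6 and S1, $X$ is a finite union of sets

$$
S_i=\{x\in X\mid g_i(x)=0,\ h_{il}(x)>0\text{ for all }l\}
$$

with $\varphi|_{S_i}\in\mathcal A(S_i)$. After squaring, we may assume that the polynomials $g_i$ are nonnegative.

Fix $K\ge\sup\varphi+4$. Applying $\mathcal E_K^k$ to the signal that represents $\varphi|_{S_i}$, and using Lemma 4(b), we get a signal $\psi_i$ with

$$
\psi_i(x',\epsilon)\to\varphi(x)\quad\text{as }(x',\epsilon)\to(x,0),\qquad\text{for every }x\in S_i.\tag{12}
$$

Every polynomial $P$ belongs to $\mathcal A(X)$. In the same way, with a constant $K$ chosen for $P$, we get a signal $\langle P\rangle$ with $\langle P\rangle=P+O(\epsilon)$ uniformly on $X$.

Let $v$ be the signal in Lemma 4(c). For odd positive integers $a,b$, define

$$
T_i^{a,b}=\min\Big\{\psi_i,\ \ Z_K\big(2v-\langle g_i^a\rangle\big),\ \ \min_lZ_K\big(2\langle h_{il}^b\rangle-v\big)\Big\}.\tag{13}
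$$

We call the arguments of $Z_K$ in (13) the *tests*. By Lemma 4(a), $T_i^{a,b}\le\sqrt\epsilon$ if some test is nonpositive. If all tests are at least $K\epsilon$, then $\min\{\psi_i,K-1\}\le T_i^{a,b}\le\psi_i$.

Fix $x\in X$ and let $\epsilon$ be small. If $x\in S_i$, all tests of $T_i^{1,1}$ are at least $K\epsilon$, so $T_i^{1,1}\to\varphi(x)$. If $x\notin S_i$, some test is negative. Therefore $\max_iT_i^{1,1}\to\varphi(x)$. Up to an error $O(\epsilon)$, this maximum is a signal. □

This construction need not converge uniformly, even for continuous $\varphi$, because $\psi_i$ may be inaccurate near the edge of $S_i$. To repair this, we run the tests on several scales at once.

THEOREM 4 *Let $\varphi:X\to\Re$ be continuous and totally real. Then the problem in Theorem 3 can be chosen so that $\theta_\epsilon\to\varphi$ uniformly on $X$.*

PROOF: Keep the notation of the preceding proof. Let $\mathcal P$ be the set of all the polynomials $g_i$ and $h_{il}$, and let $J=|\mathcal P|$.

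We claim that for each $t\in(0,1)$ there is a $\delta\in(0,t)$ such that the following two statements hold for all $x\in X$.

(i) If $g_i(x)\le\delta$, $h_{il}(x)\ge t/2$ for all $l$, and $\epsilon\le\delta$, then $|\psi_i(x,\epsilon)-\varphi(x)|\le t$.

(ii) If no $P\in\mathcal P$ satisfies $\delta<|P(x)|<t$, then there is an $i$ such that $g_i(x)\le\delta$ and $h_{il}(x)\ge t$ for all $l$.

Each statement remains true when $\delta$ is decreased, so we may prove them separately.

Suppose that (i) fails along a sequence $\delta\to0$. Passing to a subsequence, we may assume that $i$ is fixed and that the points converge to some $\bar x\in X$. Then $\bar x\in S_i$. This contradicts (12) and the continuity of $\varphi$.

Suppose that (ii) fails along a sequence $\delta\to0$, and let the points $x$ converge to $\bar x$. Choose $i$ with $\bar x\in S_i$. Eventually $g_i(x)<t$ and $h_{il}(x)>\delta$ for all $l$. The hypothesis of (ii) then gives $g_i(x)\le\delta$ and $h_{il}(x)\ge t$, a contradiction. The claim is proved.

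The supremum of the admissible $\delta$ is a positive semialgebraic function of $t$. By S2, there is an integer $\Lambda\ge2$ such that every $\delta\in(0,t^\Lambda]$ is admissible for all small $t$. Choose an odd integer $\Gamma>\Lambda$, and put

$$
t_j=\epsilon^{1/(2\Gamma^j)}\quad(0\le j\le J+1),\qquad V=\max_i\ \max_{1\le j\le J+1}T_i^{\Gamma^{j-1},\,\Gamma^j}.
$$

Note that $t_{j-1}=t_j^\Gamma$ and $t_j^{\Gamma^j}=\sqrt\epsilon$. In what follows, $\epsilon$ is smaller than a threshold that does not depend on $x$.

*Upper bound.* Consider the term of $V$ with indices $(i,j)$. If one of its tests is nonpositive, the term is at most $\sqrt\epsilon\le\varphi(x)+\sqrt\epsilon$. If all its tests are positive, then

$$
g_i(x)^{\Gamma^{j-1}}\le3\sqrt\epsilon,\qquad h_{il}(x)^{\Gamma^j}\ge\sqrt\epsilon/3.
$$

Since $\Gamma$ is odd and at least $3$, it follows that $h_{il}(x)\ge t_j/2$. Also $g_i(x)\le3t_j^\Gamma\le t_j^\Lambda$ and $\epsilon\le t_j^\Lambda$. By (i),

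$$
|\psi_i(x,\epsilon)-\varphi(x)|\le t_j.\tag{14}
$$

So every term is at most $\varphi(x)+t_{J+1}$.

*Lower bound.* The $J+1$ intervals $(t_{j-1},t_j)$ are disjoint. Hence one of them contains none of the $J$ numbers $|P(x)|$, $P\in\mathcal P$. For that $j$, statement (ii) with $t=t_j$ and $\delta=t_{j-1}$ gives an $i$ such that $g_i(x)\le t_{j-1}$ and $h_{il}(x)\ge t_j$ for all $l$.

All tests of the term $(i,j)$ are then at least $\sqrt\epsilon-O(\epsilon)\ge K\epsilon$. In particular, (14) holds, and the term is at least $\min\{\psi_i,K-1\}\ge\varphi(x)-t_j$.

We conclude that $|V-\varphi|\le t_{J+1}$ on $X$. Since $t_{J+1}\to0$ and $V$ is a signal up to a uniform error $O(\epsilon)$, the proof is complete. □

Each $\theta_\epsilon$ is continuous, so Theorems 1, 3 and 4 combine into the announced characterization.

COROLLARY 1 *Fix $X$ and $k$. Consider all problems (1) with P₀-matrices of any dimension, a polynomial objective, and Assumption A. The pointwise limits of their implicit objectives are exactly the bounded totally real functions on $X$. The uniform limits are exactly the continuous totally real functions on $X$.*

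**3.4. Limiting behavior of optimal solutions.** In Theorem 4, uniform convergence implies that $\min_X\theta_\epsilon\to\min_X\varphi$. It also implies that every accumulation point of global minimizers of $\theta_\epsilon$ minimizes $\varphi$. We close with a consequence for complexity.

For rational data, a linear objective and a box $X$, deciding whether (1) has a feasible point with nonpositive objective value is in NP: one guesses the complementarity pattern and solves a linear program. The corresponding question about the limit of SIP-I is at least as hard as the existential theory of the reals.

THEOREM 5 *Let $k=1$, $L=1$, $X=[1/2,2]^n$ and $f(x,y)=y[1]$. It is ∃ℝ-hard to decide, for rational data $(N,M,q)$, whether $\lim_{\epsilon\to0}\min_X\theta_\epsilon=0$. This holds even when $M$ is promised to be both P₀ and R₀.*

PROOF: Abrahamsen et al. (2022) proved that it is ∃ℝ-complete to decide whether a system of equations of the forms

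$$
x[i]=1,\qquad x[i]+x[j]=x[l],\qquad x[i]x[j]=1
$$

has a solution in $X$. Given such a system with $s$ equations, let $\varphi$ be the sum of its squared residuals. Then $0\le\varphi\le16s$ on $X$.

The proof of Lemma 5 represents each squared residual with a bounded number of new variables and with rational coefficients from a fixed finite set. Add these signals, apply $\mathcal E_K$ with $K=16s+4$, and then apply $\gamma_{1+\epsilon}$. This produces, in polynomial time, data whose matrix is P₀ and R₀ and for which, after reordering, $y(x,\epsilon)[1]=\varphi(x)+O(\epsilon)$ uniformly on $X$.

The limiting optimal value is $\min_X\varphi$, which vanishes exactly when the system is solvable. □

**4. Conclusions.** For compact semialgebraic upper-level sets, polynomial objectives and bounded responses, we have determined the limit objectives of smoothing implicit programming with P₀-matrices and $\mu=\epsilon^k$. They are the bounded totally real functions, and the continuous ones are precisely the uniform limits. Neither the R₀ property nor any fixed integer exponent $k$ makes this class smaller. By contrast, the limit responses are piecewise affine for P\*(κ)-matrices, and also when $k$ exceeds the lower-level dimension.

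We have not treated noninteger exponents or the penalized method for the here-and-now model. The least dimension needed to realize a given function also remains open.
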